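# Rigorous error bounds for semi-analytic stability selection on a fixed dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

Replicated vector approximate message passing (rVAMP) predicts the selection probabilities of stability selection without refitting. It is derived by applying the replica method to one fixed dataset. We bound its error for elastic-net generalized linear models with a convex, Lipschitz and smooth loss, such as logistic regression. The bound is dimension-free and holds for every feature matrix of bounded operator norm, every response vector and every fixed point. The coordinate-averaged error vanishes with a computable number that measures the off-diagonal entries of two matrices determined by the output. The result extends to non-degenerate fixed points of a grouped algorithm, which allows strong correlations within feature groups of bounded size. For rotation-invariant matrices of comparable dimensions, we obtain a polynomial rate simultaneously for all responses. On these matrices, for smooth models with non-degenerate fixed points, the predicted bagged estimator of $N$ parameters has total squared error $O(\log N)$, the accuracy of order $N/\log N$ refits. Pure $\ell_1$ logistic regression is treated through a vanishing ridge, under a sparse singular value condition and bounds on the fixed point.

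## 1. Introduction

When parameters are about as numerous as observations, the variables chosen by sparse regression are sensitive to the data and to the tuning. Stability selection (SS) [1] therefore ranks each variable by how often it survives a random perturbation of the problem.

Take logistic regression with features $a_\mu\in\mathbb R^N$ and labels $y_\mu=\pm1$, $\mu=1,\dots,M$. One draws resampling weights $c_\mu$ and penalties $\gamma_i$, and minimizes

$$\sum_\mu c_\mu\log\big(1+e^{-y_\mu a_\mu^\top x}\big)+\sum_i\Big(\gamma_i|x_i|+\frac\lambda2x_i^2\Big).$$

This is the LASSO for $\lambda=0$ and the elastic net for $\lambda>0$. The selection probability $\Pi_i=\mathbb P(x_i\ne0)$ is usually estimated from many refits.

Takahashi and Kabashima [2] replaced the refits by a deterministic iteration, rVAMP. Their replica calculation keeps the data fixed and averages only over $c$ and $\gamma$. The output agreed closely with refitting on microarray data. Their theory, however, is heuristic, and it concerns a simplified algorithm on random data. It does not say whether the output is right for a given dataset.

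In this study, we show that the randomness of resampling alone justifies the replica calculation, under a condition that can be read from the output. We attach to each fixed point a number $\varepsilon$, which measures the off-diagonal responses and covariances that rVAMP discards. For feature matrices of bounded norm and convex, Lipschitz, smooth losses, we prove the following.

1. For $\lambda>0$, the average error vanishes with $\varepsilon$, uniformly over datasets and dimensions (theorem 1). This includes non-degenerate fixed points of a grouped algorithm for correlated features.
2. For rotation-invariant matrices with $M\asymp N$, the error is polynomially small, even if the responses are chosen after seeing the matrix. For smooth, non-degenerate models, the bagged estimator is predicted with total squared error $O(\log N)$ (theorem 2).
3. For logistic regression, a small ridge also predicts the selection probabilities of the pure LASSO. This needs a sparse singular value condition and bounds on the fixed point (theorem 3).

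The difficulty is a circularity. The cavity fields are Gaussian if the response matrix is delocalized. Delocalization needs an exact Onsager cancellation, which rVAMP supplies only if the fields are already Gaussian. We use Brouwer's theorem to build a corrected system in which the cancellation is exact and any site that violates the approximation is switched off. We then prove that the corrections are small and that few sites are switched off.

Section 2 sets up the problem, and section 3 defines the fixed points and states the bounds. Section 4 analyzes a smooth system, and section 5 deduces the bounds. Section 6 treats logistic regression.

### 1.1. Related work

Replica-based resampling on fixed data is due to Malzahn and Opper [3]. Obuchi and Kabashima [4] applied it to SS. The algorithm of [2] combines it with expectation consistent inference [5] and VAMP [6], whose divergence-free form appears in [7]. These derivations, and the performance analysis in [8], use the replica method.

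The analyses of resampled estimators in [9, 10] assume Gaussian features and a generative model for the responses. Single convex fits with rotation-invariant features are treated in [11]. The universality results [12, 13] cover structured matrices, but retain random signs or signed permutations. Gorini, Jones, Kunisky and Pesenti [14] treat fully deterministic matrices, such as punctured orthogonal matrices with entries at most $n^{-1/2+o(1)}$. They obtain empirical laws for a fixed number of polynomial iterations. Our results instead describe the site-dependent laws of an exact nonsmooth minimizer. Theorem 1 needs no randomness in the data and no rate of delocalization.

Several ingredients come from earlier work. Lei, Bickel and El Karoui [15] proved coordinatewise normality for fixed designs with independent noise, using the second-order Poincaré inequality [16]. Our Gaussian approximation follows that approach and [17]. The vanishing of the averaged single-site $t$-matrix is the defining condition of the coherent potential approximation [18, 19]. The passage to $\lambda=0$ adapts the stability arguments of [20, 21].

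### 1.2. Notations

The $n=N+M$ features and samples are called *sites*. Each sample forms a *group* by itself, and the features are partitioned into groups of size at most $k$. The original rVAMP has $k=1$.

The indices $a,b$ denote groups. For an $n\times n$ matrix $X$, we write $X_{ab}$, $X_{a\cdot}$ and $X_{\cdot a}$ for blocks, block rows and block columns. Setting the diagonal blocks to zero gives $X^\circ$. We use $\|\cdot\|$ for Euclidean and operator norms, and $|\cdot|$ for the Euclidean norm of an object of bounded size. For a possibly random matrix, define the norm

$$\|X\|_*^2=\sum_a\mathbb E\max\{|X_{ij}|^2: i\in a\text{ or }j\in a\}\le 2\,\mathbb E\|X\|_F^2 .$$

Finally, $W_1$ and $W_2$ are the Wasserstein distances.

## 2. Stability selection in generalized linear models

Fix $A\in\mathbb R^{M\times N}$ and responses $y_\mu$, and put $\ell_\mu(z)=-\log p(y_\mu|z)$. A refit and its selection probabilities are

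$$x=\arg\min_{x'}\Big[\sum_\mu c_\mu\ell_\mu((Ax')_\mu)+\sum_i\Big(\gamma_i|x'_i|+\frac\lambda2x_i'^2\Big)\Big],\qquad \Pi_i=\mathbb P(x_i\neq0).\tag{1}$$

Unless stated otherwise, probabilities refer only to the randomization.

**Assumption A.** For a constant $L\ge2$:

- $\|A\|\le L$ and $1/L\le\lambda\le L$;
- each $\ell_\mu$ is convex, and $\ell_\mu'$ is bounded by $L$ and $L$-Lipschitz;
- the $c_\mu,\gamma_i$ are independent, with $0\le\gamma_i\le L$, $c_\mu\ge0$ and $\mathbb P(c_\mu>s)\le Le^{-s/L}$.

This includes the Poisson weights and two-point penalties of [2], as well as Bernoulli subsampling.

Write the $c_\mu$ and $\gamma_i$ as nondecreasing functions of independent standard Gaussians $g_j$. Let $r_\mu=c_\mu\ell_\mu'((Ax)_\mu)$ and $u=(x,r)$. The optimality conditions of (1) are

$$w=Ju,\qquad u_j=\Phi_j(w_j,g_j),\qquad J=\begin{pmatrix}0&-A^\top\\A&0\end{pmatrix},\tag{2}$$

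where $\Phi_i=\mathrm{sign}(w)(|w|-\gamma_i)_+/\lambda$ and $\Phi_\mu=c_\mu\ell'_\mu(w)$. Each $\Phi_j$ is nondecreasing in $w$.

**Lemma 1.** *Let $D$ be symmetric and block diagonal with $0\preceq D\preceq L'I$. Then $G(D)=(I-JD)^{-1}J$ has norm at most $L^2L'+2L$. Its diagonal blocks are symmetric and negative semidefinite, and $|G_{ij}|=|G_{ji}|$.*

*Proof.* If $w=J(Dw+f)$, skew symmetry gives $\langle w,Dw\rangle=-\langle w,f\rangle$. Hence $\langle w,f\rangle\le0$ and $\|Dw\|^2\le L'\|w\|\|f\|$. Together with $\|w\|\le L(\|Dw\|+\|f\|)$, this gives invertibility and the norm bound. Transposing $G(D)$ amounts to conjugating it by $\mathrm{diag}(I_N,-I_M)$. ∎

## 3. Replicated vector approximate message passing

### 3.1. Fixed points

For a block diagonal $B\succeq0$, put $\tau_a=-G(B)_{aa}$ and $T=G(B)^\circ$. Define $w_a(\xi_a,g_a)$ and $\psi_a(\xi_a,g_a)$ by

$$w_a+\tau_a\psi_a=\xi_a,\qquad \psi_a=\Phi_a(w_a,g_a)-B_aw_a.\tag{3}$$

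Equation (2) gives $w=G(B)(u-Bw)$. Thus the *cavity field* $\xi=w+\tau(u-Bw)$ of a refit satisfies exactly

$$\xi=T\psi(\xi,g).\tag{4}$$

rVAMP approximates $\xi_a$ by a Gaussian that is independent of $g_a$.

**Definition.** Let $h\in\mathbb R^n$, and let $B,S\succeq0$ be block diagonal with $\|B_a\|\le\max_{j\in a}\mathbb E\sup_w\partial_w\Phi_j$. Put $m=Th$ and $V=TST^\top$, and let $Z_a\sim\mathcal N(0,V_{aa})$ be independent of $g_a$. We call $(B,h,S)$ a *fixed point* if, for every $a$, the variable $\psi_a=\psi_a(m_a+Z_a,g_a)$ satisfies

$$\mathbb E\psi_a=h_a,\qquad \mathrm{Cov}(\psi_a)=S_a,\qquad \mathrm{Cov}(\psi_a,Z_a)=0.\tag{5}$$

It is *regular* if $S_a,V_{aa}\succeq I/L$ for all groups with more than one element. For $k=1$, every fixed point is regular.

The predictions are

$$\hat w_a=w_a(m_a+Z_a,g_a),\qquad \hat u_a=\Phi_a(\hat w_a,g_a),\qquad \hat x_i=\hat u_i,\qquad\hat\Pi_i=\mathbb P(|\hat w_i|>\gamma_i).$$

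For $k=1$, the variables of [2, algorithm 2], with the ridge included in the denoiser, are as follows.

| Site | $\hat Q_2$ | $h_2$ | $\hat v_2$ | $\hat Q_1$ | $h_1$ | $\hat v_1$ |
|---|---|---|---|---|---|---|
| feature | $1/B$ | $h/B$ | $S/B^2$ | $\tau/(1-\tau B)$ | $m/(1-\tau B)$ | $V_{aa}/(1-\tau B)^2$ |
| sample | $B$ | $-h$ | $S$ | $1/\tau-B$ | $m/\tau$ | $V_{aa}/\tau^2$ |

Matching susceptibilities gives $\mathbb E\partial_\xi\psi_a=0$. This implies the last condition in (5) by Gaussian integration by parts, and the bound on $B$ by Jensen's inequality. Matching means and variances gives the other two conditions. Our definition thus includes every fixed point of that algorithm with positive precisions and nonnegative variances.

**Lemma 2.** *Let $0\preceq B\preceq L'I$ with $L'\ge L$. Let $\tilde\tau_a$ be the value of $\tau_a$ after $B_a$ is replaced by $0$.*

*(i) We have $(I-\tau_aB_a)^{-1}=I+\tilde\tau_aB_a$. Equation (3) has a unique solution and is equivalent to*

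$$w_a+\tilde\tau_a\Phi_a(w_a,g_a)=(I+\tilde\tau_aB_a)\xi_a.\tag{6}$$

*(ii) The set of slopes*

$$\mathcal C_a=\{(D'-B_a)(I+\tau_a(D'-B_a))^{-1}:\ 0\preceq D'\preceq L'I\}$$

*is convex and contains $0$. A number $K$, polynomial in $L'$, bounds $\|T\|$, the norms of the elements of $\mathcal C_a$, and $\|(I-TD)^{-1}\|$ whenever all $D_a\in\mathcal C_a$.*

*Proof.* For $f$ supported on $a$, the vector $w=G(B)f$ satisfies both $w_a=-\tau_af_a$ and $w_a=-\tilde\tau_a(B_aw_a+f_a)$. Dropping the index, we get $\tau=(I+\tilde\tau B)^{-1}\tilde\tau$. This gives the identities in (i), and

$$I+\tau(D'-B)=(I+\tilde\tau B)^{-1}(I+\tilde\tau D').$$

The map $D'\mapsto\Upsilon(D')=D'(I+\tilde\tau D')^{-1}$ equals $(D'^{-1}+\tilde\tau)^{-1}$ on invertible matrices. It is therefore a bijection between the matrix intervals $[0,L'I]$ and $[0,\Upsilon(L'I)]$. Also $(I+\tilde\tau D')^{-1}=I-\tilde\tau\Upsilon$. Applied to secant slopes of $\Phi_a$, this shows that the left side of (6) is bi-Lipschitz in $w_a$, hence bijective. It also shows that the elements of $\mathcal C_a$ are affine in $\Upsilon$, which gives convexity.

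If $D$ corresponds to $D'$ in every block, then

$$(I-TD)^{-1}=(I+\tau(D'-B))\,(I+G(D')(D'-B)).$$

Lemma 1 bounds the right side. ∎

### 3.2. Existence and a priori bounds

Outside section 4, $C$ denotes constants that depend only on $L$ and $k$, unless stated otherwise.

**Proposition 1.** *Under assumption A, a fixed point exists. Every fixed point satisfies $\|S\|\le C$ and $\sum_a\mathbb E(|\hat w_a|^2+|\hat u_a|^2)\le Cn$.*

*Proof.* By (3), $\hat u_a=B_a(m_a+Z_a)+(I-B_a\tau_a)\psi_a$. By (5), the last term is, up to its mean, the residual of the linear regression of $\hat u_a$ on $Z_a$. Now $\hat u_a$ is an affine function of $Z_a$ plus a term with second moment at most $C$. For samples this follows from $|\ell'|\le L$. For features it follows from (6) and $|\Phi_i(w)-w/\lambda|\le L/\lambda$. Hence $\|S\|\le C$.

Take $\zeta\sim\mathcal N(h,S)$, $w'=G(B)\zeta$ and $u'=Bw'+\zeta$, so that $w'=Ju'$. Since $(T\zeta)_a$ and $\zeta_a$ are independent, $(w'_a,u'_a)$ has the same first two moments as $(\hat w_a,\hat u_a)$. Therefore

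$$\sum_j\mathbb E\hat w_j\hat u_j=0,\qquad \sum_j\mathbb E\hat w_j^2\le L^2\sum_j\mathbb E\hat u_j^2.$$

Features satisfy $\hat w_i\hat u_i\ge\lambda\hat u_i^2$, and samples satisfy $\mathbb E\hat u_\mu^2\le C$. Cauchy–Schwarz gives the second bound.

For existence, mollify $\Phi$ symmetrically in $w$ and multiply it by $s\in[0,1]$. Given $(B,h,S)$, form $(\hat w_a,\hat u_a)$ and define $B'_a$ by $\Upsilon(B_a')=\mathbb E\Upsilon(s\,\partial_w\Phi_a)$. This $B'$ obeys the bound in the definition, by the interval property for features and by concavity for samples. Let $h'_a,S'_a$ be the mean and covariance of $\hat u_a-B'_a\hat w_a$.

The resulting map is continuous and is zero at $s=0$. Its fixed points satisfy $\mathbb E\partial_\xi\psi_a=0$, hence (5), and so $\|h\|^2+\mathrm{tr}\,S\le Cn$ for all $s$. Let $s$ be a continuous function of $\|h\|^2+\mathrm{tr}\,S$, equal to $1$ below this bound and $0$ above twice the bound. The map now has bounded range. Brouwer's theorem gives a fixed point, which must have $s=1$. Remove the mollification along a convergent subsequence. ∎

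### 3.3. Error bounds

For a fixed point, define

$$\varepsilon=\frac1n\big(\|T\|_*^2+\|V^\circ\|_*^2\big).\tag{7}$$

It is computed from the output by one matrix inversion and a few matrix products.

Let $d_i$ be the $W_2$ distance between the laws of $(w_i,\gamma_i)$ and $(\hat w_i,\gamma_i)$. It also controls the distance between the laws of $x_i$ and $\hat x_i$. Let $\sigma_i^2$ be the least eigenvalue of $V_{aa}$, where $i\in a$. Put

$$\mathrm{Err}=\frac1n\sum_{i=1}^N\big(d_i^2+\sigma_i^2|\Pi_i-\hat\Pi_i|^3\big).$$

This normalization is intended for comparable $M$ and $N$. The weight $\sigma_i^2$ accounts for features that sit at the threshold without fluctuating. Section 6 removes it for logistic regression.

**Theorem 1.** *For every $\delta>0$ there is $\varepsilon_0(\delta,L,k)>0$ with the following property. For all $M,N$ and all data satisfying assumption A, every regular fixed point with $\varepsilon\le\varepsilon_0$ has $\mathrm{Err}\le\delta$. If moreover $c_\mu\le L$ and $\varepsilon\le1/C$, then*

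$$\mathrm{Err}\le C\exp\Big(-C^{-1}\sqrt{\log(1/\varepsilon)}\Big).$$

Large size alone cannot replace small $\varepsilon$, since a direct sum of copies of one dataset and its fixed point has the same $\mathrm{Err}$.

**Theorem 2.** *Let $A=O_1A_0O_2\Omega$, where $O_1,O_2$ are independent Haar orthogonal matrices and $A_0,\Omega$ are deterministic. Suppose that $\Omega$ is block diagonal with respect to the groups, $\|A_0\|\|\Omega\|\le L$ and $1/L\le M/N\le L$. For $n\ge C$, with probability at least $1-e^{-n}$ over $A$, the following hold simultaneously for all responses, losses and randomizations.*

*(a) Under assumption A, every regular fixed point has $\varepsilon\le C(\log n)/n$ and $\mathrm{Err}\le n^{-c_0}$, where $c_0>0$ is an absolute constant.*

*(b) Suppose instead that the maps $\Phi_j(w,g)$ in (2) are smooth and nondecreasing in $w$, with all derivatives of orders one to three bounded by $L$. Then every fixed point with $V_{aa}\succ0$ and $I/L\preceq S_a\preceq LI$ for all $a$ satisfies*

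$$\sum_{i=1}^N(\mathbb Ex_i-\mathbb E\hat x_i)^2\le C\log n.$$

*In the same situation, an average of $q$ independent refits estimates $\mathbb Ex$ with total mean squared error at least $N/(Cq)$.*

The smoothness in (b) holds, for example, for logistic loss with penalty $\lambda x^2/2+\gamma\sqrt{1+x^2}$, when $c$ and $\gamma$ are bounded nonnegative functions of $g$ with three bounded derivatives.

## 4. Microscopic analysis

### 4.1. Setup for the microscopic analysis

Let $3\le K\le\Lambda$. Let $T$ have zero diagonal blocks, and let $S$ be block diagonal with $0\preceq S\preceq\Lambda I$. Put $V=TST^\top$, and let $Z_a\sim\mathcal N(0,V_{aa})$ be independent of $g_a$. Consider smooth maps $\phi_a(\xi_a,g_a)$ whose derivatives of orders one to three are bounded by $\Lambda$. We assume the following.

**(H1)** At $(Z_a,g_a)$, we have $\mathbb E\phi_a=0$, $\mathbb E\partial_\xi\phi_a=0$ and $\mathrm{Cov}(\phi_a)=S_a$. For each $a$, either $S_a\succeq I/\Lambda$, or $a$ is *passive*, meaning that $\phi_a=S_a^{1/2}g_a$.

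**(H2)** There are convex sets $\mathcal C_a\ni0$ with the three bounds by $K$ in lemma 2(ii). Every value of $\partial_\xi\phi_a$ is within $1/(4K^2)$ of $\mathcal C_a$.

Call a block diagonal $D$ *admissible* if each $D_a$ is within $1/(2K^2)$ of $\mathcal C_a$. Then $\|(I-TD)^{-1}\|\le2K$. Admissible matrices form a convex set, so any group-separable map $f$ with admissible slopes satisfies

$$\|\xi-\xi'\|\le2K\|(\xi-Tf(\xi))-(\xi'-Tf(\xi'))\|.\tag{8}$$

By invariance of domain, $\xi=Tf(\xi)$ has a unique solution. Put

$$\Delta=\sup_{D\text{ admissible}}\|((I-TD)^{-1}T)^\circ\|_*^2.$$

In this section, $C$ denotes quantities bounded by $C_k\Lambda^p$, with $p$ an absolute constant.

**Proposition 2.** *Let $\xi^\phi=T\phi(\xi^\phi,g)$. Then*

$$\sum_a\sup_H|\mathbb EH(\xi^\phi_a,g_a)-\mathbb EH(Z_a,g_a)|^2\le C\mathcal E,\tag{9}$$

$$\sum_aW_2^2\big((\xi^\phi_a,g_a),(Z_a,g_a)\big)\le Cn(\mathcal E/n)^{1/6},\tag{10}$$

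*where $H$ has first and second derivatives bounded by one. Both bounds hold with $\mathcal E=\Delta+\|V^\circ\|_*^2$. If $\varepsilon\in(0,1/3]$ bounds the right side of (7), they also hold with*

$$\mathcal E=n\,\varepsilon^{\,c/\log(\Lambda\log(1/\varepsilon))},\qquad c=c(K,k)>0.\tag{11}$$

The proof occupies the rest of this section. We use Pisier's form of the Gaussian Poincaré inequality [22]. For a smooth Lipschitz map $Y$ into a finite-dimensional normed space, $q\ge1$, and an independent copy $\tilde g$ of $g$,

$$\mathbb E\|Y-\mathbb EY\|^q\le(\pi/2)^q\,\mathbb E\|\nabla Y(g)\tilde g\|^q.\tag{12}$$

### 4.2. A self-consistently corrected system

Fix $\iota\in\{0,1\}$ and a small $\kappa>0$, to be chosen below. The two values of $\iota$ will give the two choices of $\mathcal E$.

Each non-passive group receives parameters $\theta_a\in[0,1]$ and $\omega_a=(\alpha_a,\beta_a,\Sigma_a-S_a)$, with $\Sigma_a$ symmetric and $|\omega_a|\le\kappa$. With fresh standard Gaussians $g'_a$, define

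$$\check\phi_a=\phi_a(\xi_a,g_a)-\alpha_a-\beta_a\xi_a,\qquad f_a=\theta_aS_a^{1/2}\Sigma_a^{-1/2}\check\phi_a+\sqrt{1-\theta_a^2}\,S_a^{1/2}g_a'.$$

For passive groups put $f_a=\phi_a$ and $\theta_a=0$. For $\kappa\le1/C$ the slopes of $f$ are admissible. All constants up to the choice of $\kappa$ are uniform in such $\kappa$.

Absorb $g'_a$ into $g_a$, and let $\xi$ solve $\xi=Tf(\xi,g)$. Write

$$X_a=(\xi_a,g_a),\quad F_a=f_a(X_a),\quad D_a=\partial_\xi f_a(X_a),\quad P_a=\partial_gf_a(X_a),$$

$$R=(I-TD)^{-1}T,\qquad S^*=\mathrm{Cov}(F),\qquad V^*=\mathrm{Cov}(\xi)=TS^*T^\top.$$

Define target parameters, with all functions evaluated at $X_a$, by

$$\omega_a^*=\Big(\mathbb E[\phi_a-\beta_a\xi_a],\ \ \mathbb E[\partial_\xi\phi_a+\iota\,\partial_\xi\check\phi_aR_{aa}D_a],\ \ \mathrm{Cov}(\check\phi_a)-S_a\Big).$$

Replace $\omega_a$ by the radial projection of $\omega_a^*$ onto the ball of radius $\kappa$. Replace $\theta_a$ by $\chi(|\omega_a^*|+\max_{b\neq a}|V^*_{ab}|)$. Here $\chi$ is a continuous cutoff, equal to $1$ on $[0,\kappa/2]$ and $0$ on $[\kappa,\infty)$.

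By (8) and dominated convergence, this is a continuous self-map of a compact convex set. Fix one of its Brouwer fixed points. There,

$$\theta_a>0\quad\Longrightarrow\quad\omega_a=\omega_a^*\ \text{ and }\ \max_{b\ne a}|V^*_{ab}|\le\kappa.\tag{13}$$

Consequently, for every group,

$$\mathbb EF_a=0,\qquad\mathbb E\xi_a=0,\qquad\mathbb E[D_a+\iota D_aR_{aa}D_a]=0.\tag{14}$$

Let $\rho_a^2$ be the $a$-th term of $\|R\|_*^2$. By (14), $|\mathbb ED_a|\le C\rho_a$. For a non-passive group, the two summands of $F_a$ have covariances $\theta_a^2S_a$ and $(1-\theta_a^2)S_a$. Integration by parts in $g_a'$ bounds their cross-covariance by $C\mathbb E|R_{aa}|$. Thus

$$|S^*_{aa}-S_a|\le C\rho_a.\tag{15}$$

Differentiating $\xi=TF$ gives $\nabla\xi=RP$ and $\nabla F=(I+DR)P$. Differentiating again gives

$$\nabla^2\xi[v,v']=R\zeta,\qquad\nabla^2F[v,v']=(I+DR)\zeta,\qquad\zeta_b=\nabla^2f_b[\nabla X_bv,\nabla X_bv'].\tag{16}$$

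In particular, $X$ is $C$-Lipschitz in $g$, and so are $D$ and $P$ in Frobenius norm. If a scalar has differential $v^\top(dD)v'$ or $v^\top(dP)v'$, its squared gradient is therefore at most

$$C\sum_b|v_b|^2|v'_b|^2\le C\|v\|_\infty^2\|v'\|^2.\tag{17}$$

### 4.3. Delocalization of the response

We show that, with the appropriate $\mathcal E$,

$$\|\mathbb E[DR]\|_F\le C\|R\|_*,\qquad\|R\|_*^2\le C\mathcal E.\tag{18}$$

*The case $\iota=1$.* Let $\bar\rho_a^2$ be the $a$-th term of $\|R^\circ\|_*^2$, so that $\sum_a\bar\rho_a^2\le\Delta$. Let $R^{(a)}$ be $R$ with $D_a$ set to zero. Put $r_a=R^{(a)}_{aa}$ and $t_a=D_a+D_aR_{aa}D_a$. The resolvent identity gives

$$R^{(a)}_{a\cdot}=(I-r_aD_a)R_{a\cdot},\qquad D_aR_{a\cdot}=t_aR^{(a)}_{a\cdot},\qquad R_{aa}=r_a+r_at_ar_a.$$

The differential of $R^{(a)}$ is $R^{(a)}(dD)R^{(a)}$, with block $a$ of $dD$ omitted. By the first identity, (12) and (17), the entries of $R^{(a)}_{a\cdot}v$ have variance at most $C\bar\rho_a^2$ for every deterministic unit vector $v$.

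Since $\mathbb Et_a=0$, the second identity gives $\|\mathbb E[D_aR_{a\cdot}]\|\le C\bar\rho_a$. This is the first bound in (18). From $R=T+TDR$ we then get $\sum_a|\mathbb ER_{aa}|^2\le C\Delta$. The third identity gives $\mathbb ER_{aa}=\mathbb Er_a+O(C\bar\rho_a)$ and $|R_{aa}|\le C|r_a|$. Hence $\sum_a\mathbb E|R_{aa}|^2\le C\Delta$, and $\|R\|_*^2\le C\Delta$.

*The case $\iota=0$.* Now $\mathbb ED=0$. Let $\mathcal U$ be the complex $1/(8K^3)$-neighborhood of $[0,1]$. For $z\in\mathcal U$, the matrix $R(z)=(I-zTD)^{-1}T$ has norm at most $4K^2$. Its differential in $g$ is $zR(z)(dD)R(z)$.

Testing each row against a unit vector and using (12) and (17) gives

$$\|\mathbb E[DR(z)]\|_F\le C|z|\,\|R(z)\|_*.$$

At $z=1$ this is the first bound in (18). It also gives $\|\mathbb ER(z)-T\|_*\le C|z|\|R(z)\|_*$.

To bound the fluctuations, fix a row $i$ and let $s$ be its largest absolute entry. Given $g$, the Gaussians $\langle\nabla R_{ij}(z),\tilde g\rangle$ have variances at most $C|z|^2s^2$. The sum of these variances over $j$ is at most $C|z|^2$. Bound their maximum by the $\ell_{2q}$ norm, with $q=\log(e+s^{-2})$. Its conditional second moment is then at most $C|z|^2s^2\log(e+s^{-2})$. The same holds for columns.

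Put $\mathcal R(z)=\|R(z)\|_*^2/n$. The function $s\mapsto s\log(e+1/s)$ is concave and increasing, so (12) yields

$$\mathcal R(z)\le3\varepsilon+C|z|^2\mathcal R(z)\log(e+1/\mathcal R(z)).$$

Thus $\mathcal R(z)\le6\varepsilon$ for $|z|\le z_0=(2C\log(e+1/\varepsilon))^{-1/2}$.

Map the unit disc conformally onto $\mathcal U$, fixing $0$. By the Schwarz lemma, the disc of radius $z_0/2$ is mapped into $\{|z|\le z_0\}$. The preimage of $1$ has modulus $s_1\in[1/2,1)$, which depends only on $K$. Apply the three-circles theorem to the holomorphic map $R(z)$ in the norm $\|\cdot\|_*$. It gives

$$\mathcal R(1)\le C\varepsilon^{\log(1/s_1)/\log(2/z_0)},$$

which proves (18) with the choice (11).

### 4.4. Gaussianity of the cavity fields

Let $g^s=sg+\sqrt{1-s^2}\,\tilde g$. For each scalar component $X_i$ of $X$, define

$$U_i=\int_0^1\mathbb E[\nabla X_i(g^s)\mid g]\,ds,\qquad\partial_iY=\langle U_i,\nabla Y\rangle,\qquad\Gamma_{ij}=\partial_iX_j.$$

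The Gaussian covariance identity [17] reads $\mathbb E[X_iY]=\mathbb E\partial_iY$. In particular, $\mathbb E\Gamma=\mathrm{Cov}(X)$.

By (16), $\|\nabla^2\xi_i\|\le C\max_j|R_{ij}|$. Hence, for components of $X_a$,

$$\mathbb E\|\nabla U_i\|^2\le C\rho_a^2,\qquad\mathbb E|\Gamma_{aa}-\mathbb E\Gamma_{aa}|^2\le C\rho_a^2,\tag{19}$$

where the second bound uses (12).

Let $\bar Z$ be an independent centered Gaussian with covariance $\bar\Sigma$, and put $\bar X_s=sX_a+\sqrt{1-s^2}\bar Z$. Write $H_i$ for the partial derivatives of a function $H$. Differentiating in $s$ and integrating by parts gives

$$\mathbb E[H(X_a)Y]-\mathbb EH(\bar Z)\,\mathbb EY=\int_0^1\mathbb E\Big[sY\langle\nabla^2H(\bar X_s),\Gamma_{aa}-\bar\Sigma\rangle+\sum_iH_i(\bar X_s)\,\partial_iY\Big]ds.\tag{20}$$

Take $Y=1$ and $\bar\Sigma=\mathrm{diag}(V_{aa},I)$. Note that $\mathrm{Cov}(\xi_a,g_a)=\mathbb E[R_{aa}P_a]$. For every $H$ with $|\nabla^2H(x)|\le C(1+|x|)$, we obtain

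$$|\mathbb EH(X_a)-\mathbb EH(Z_a,g_a)|\le Ce_a,\qquad e_a=\rho_a+\|(V^*-V)_{a\cdot}\|_F.\tag{21}$$

### 4.5. Decorrelation of different groups

We next prove $\sum_ae_a^2\le C\mathcal E$. Fix $a$ and a deterministic unit vector $v$ with $v_a=0$. Let $Y=\langle v,F\rangle$ and $q=(I+DR)^\top v$. Let $H$ be a component of $f_a$, and now choose $\bar\Sigma=\mathrm{Cov}(X_a)$.

Apply (20). Then apply it again to each term of the last sum, with $\partial_iY$ in place of $Y$ and the function $x\mapsto\mathbb EH_i(sx+\sqrt{1-s^2}\bar Z)$ in place of $H$. Since $\mathbb EY=0$, $\mathbb EY^2\le C$ and $|\partial_iY|\le C$, we get

$$\Big|\mathbb E[H(X_a)Y]-\sum_i\mathbb EH_i(\bar Z)\,\mathbb E[X_iY]\Big|\le C\,\mathbf 1_{\theta_a>0}\Big(\rho_a+\max_{i,j}\mathbb E|\partial_j\partial_iY|\Big).$$

Here $i,j$ run over the components of $X_a$. The indicator appears because $H$ is linear when $\theta_a=0$. We bound the terms in turn.

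- For a $\xi$-component, (20) with $Y=1$ and $|\mathbb ED_a|\le C\rho_a$ give $|\mathbb EH_i(\bar Z)|\le C\rho_a$.
- For a $g$-component, integration by parts gives $|\mathbb E[X_iY]|\le C\mathbb E|q_a|$. Since $v_a=0$ and $d(DR)=(I+DR)(dD)R$, (12) and (17) give $\mathbb E|q_a|\le\|\mathbb E[DR]_{\cdot a}\|+C\rho_a$.
- We have $\partial_j\partial_iY=\nabla^2Y[U_i,U_j]+\langle(\nabla U_i)U_j,\nabla Y\rangle$. By (19), the second term has mean absolute value at most $C\rho_a$. By (16) and Cauchy–Schwarz, the first is at most $C|q_a|+C(\sum_{b\ne a}|\Gamma_{ab}|^4)^{1/2}$.

Maximize over $v$, square, and sum over $a$. With (15) and (18), this gives

$$\|S^*-S\|_F^2\le C\|R\|_*^2+C\sum_{a:\theta_a>0}\sum_{b\ne a}\mathbb E|\Gamma_{ab}|^4.\tag{22}$$

For $a\ne b$, the $(g,g)$ entries of $\Gamma_{ab}$ vanish. The mixed entries are entries of $RP$ or averages of such entries. Their fourth moments sum to at most $C\sum_{ij}\mathbb ER_{ij}^4\le C\|R\|_*^2$.

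The $(\xi,\xi)$ part of $\Gamma$ has mean $V^*$. It is the average, over $s$ and $\tilde g$, of $R^sP^sP^\top R^\top$, where the superscript denotes evaluation at $g^s$. The differential of this product consists of terms $R^s(dD^s)Q$ and $R^s(dP^s)Q$, and transposes of the analogous terms at $g$, with $\|Q\|\le C$.

The matrix $(|Q_{bj}|^2)$ has bounded row and column sums, hence bounded norm. Therefore

$$\sum_{i,j}\Big(\sum_b|R^s_{ib}|^2|Q_{bj}|^2\Big)^2\le C\sum_{i,j}|R^s_{ij}|^4.$$

By (17), Jensen's inequality and (12) with exponent four, the centered fourth moments of the $(\xi,\xi)$ entries also sum to at most $C\|R\|_*^2$. We may thus replace $\mathbb E|\Gamma_{ab}|^4$ by $|V^*_{ab}|^4$ in (22).

The cutoff now closes the estimate. Either $|V^*_{ab}|\le2|V_{ab}|$, or $|V^*_{ab}|\le2|V^*_{ab}-V_{ab}|$. For $\theta_a>0$, (13) therefore gives

$$|V^*_{ab}|^4\le16|V_{ab}|^4+4\kappa^2|V^*_{ab}-V_{ab}|^2.$$

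Also $\sum_{a\ne b}|V_{ab}|^4\le C\|V^\circ\|_*^2$ and $\|V^*-V\|_F\le K^2\|S^*-S\|_F$. Hence

$$\|S^*-S\|_F^2\le C\mathcal E+C\kappa^2\|S^*-S\|_F^2.$$

Choose $\kappa$, inverse polynomial in $\Lambda$, so that $C\kappa^2\le1/2$. This proves $\sum_ae_a^2\le C\mathcal E$.

### 4.6. Removing the corrections

By (H1), (14) and (21), the first two components of $\omega_a^*$ are at most $Ce_a$. Radial projection gives $|\beta_a|\le Ce_a$. Applying (21) to $\phi_a\phi_a^\top$ then bounds the third component, so $|\omega_a^*|\le Ce_a$.

A non-passive group with $\theta_a<1$ must have $Ce_a+\max_{b\ne a}|V_{ab}|>\kappa/2$. There are at most $C\mathcal E$ such groups, and each has $\mathbb E|f_a-\phi_a|^2\le C$ at $X_a$. Groups with $\theta_a=1$ have $\mathbb E|f_a-\phi_a|^2\le Ce_a^2$. By (8),

$$\mathbb E\|\xi-\xi^\phi\|^2\le C\mathcal E.$$

Together with (21), this proves (9).

Mollifying Lipschitz test functions in (21) gives $W_1(X_a,(Z_a,g_a))\le Ce_a^{1/2}$. Both laws have fourth moments at most $C$, so Hölder's inequality gives $W_2^2\le Ce_a^{1/3}$. Sum over $a$ and use the last display, noting that $\mathcal E\le Cn$. This proves (10). ∎

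## 5. Derivation of the error bounds

### 5.1. Proof of theorem 1

We smooth the problem while keeping $T$, $S$ and $V$ unchanged. Let $\nu>0$ be small in terms of $L$ and $k$. The letter $p$ denotes absolute constants.

Truncate the weights at $C\log(1/\nu)$. Mollify the resulting bounded monotone functions $c(g)$ and $\gamma(g)$, the functions $\ell'_\mu$, and the soft threshold, at a scale polynomial in $\nu$. Mollifying a monotone function with range $[0,b]$ at scale $s$ has Gaussian mean squared error at most $sb^2$. We thus obtain smooth $\tilde\gamma_i$ and $\tilde\Phi_j$ with

$$\mathbb E|\gamma_i-\tilde\gamma_i|^2\le\nu^{10},\qquad\mathbb E\sup_w|\Phi_j-\tilde\Phi_j|^2\le\nu^{10},\qquad0\le\partial_w\tilde\Phi_j\le L'=C\log(1/\nu).$$

Lemma 2 holds with $K\le(\log(1/\nu))^{p}$. For bounded weights, $L'$ and $K$ can be taken constant.

Define $\tilde\psi_a$ from $\tilde\Phi_a$ by (3). Its slopes lie in $\mathcal C_a$, and its derivatives of orders one to three are at most $\nu^{-p}$. By (6), $\mathbb E\sup_\xi|\psi_a-\tilde\psi_a|^2\le\nu^8$. Put

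$$\psi^c_a(\xi_a,g_a)=\tilde\psi_a(m_a+\xi_a,g_a)-h_a.$$

We restore (H1) in three cases, taking moments at $(Z_a,g_a)$. By regularity, all groups with more than one element belong to the first case.

1. *$S_a\succeq\nu I$ and $V_{aa}\succeq\nu^2I$.* Subtract from $\psi_a^c$ its affine regression on $Z_a$. Multiply the result by $S_a^{1/2}$ times the inverse square root of its covariance. By (5), the regression coefficients are $O(\nu^3)$ and the multiplier is $I+O(\nu^3)$. The mean slope vanishes by integration by parts.
2. *$S_a\ge\nu$ and $V_{aa}<\nu^2$.* Center $\psi_a^c(0,g_a)$ and rescale it to variance $S_a$. This is possible because its standard deviation is $\sqrt{S_a}+O(K\nu)$.
3. *$S_a<\nu$.* Make the group passive.

The resulting maps $\phi_a$ satisfy (H1) and (H2) with $\Lambda=\nu^{-p}$. In every case, $\mathbb E|\phi_a-\psi_a^c|^2\le C\nu$ at $(Z_a,g_a)$. This difference is $\nu^{-p}$-Lipschitz, so (10) gives

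$$\frac1n\mathbb E\|\phi(\xi^\phi,g)-\psi^c(\xi^\phi,g)\|^2\le C\nu+\nu^{-p}(\mathcal E/n)^{1/6}.$$

Thus $\xi^\phi$ approximately solves $\xi=T\psi^c(\xi,g)$. By (4) and $m=Th$, so does the true cavity field minus $m$, with mean squared residual at most $K^2\nu^8n$. We compare the two by (8).

Recall that $w_a=\xi_a-\tau_a\psi_a$. The map $(\xi_a,g_a)\mapsto(\xi_a-\tau_a\tilde\psi_a,\tilde\gamma_a)$ is $\nu^{-p}$-Lipschitz. Applying it to $m_a+\xi_a^\phi$ and to $m_a+Z_a$, and using (10) again, we obtain

$$\frac1n\sum_id_i^2\le\sqrt\nu+\nu^{-p}(\mathcal E/n)^{1/6}.\tag{23}$$

The same bound holds for the normalized mean squared distance between $(w,\gamma)$ and a $\nu^{-p}$-Lipschitz function of $g$. We use this in section 6.

Given $\gamma$, the map $Z_a\mapsto\hat w_a$ has at most $3^k$ affine pieces. On each piece, its Jacobian has an inverse of norm at most $C$. Hence

$$\mathbb P\big(\big||\hat w_i|-\gamma_i\big|\le s\big)\le Cs/\sigma_i.$$

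It follows that $|\Pi_i-\hat\Pi_i|\le2d_i^2/s^2+Cs/\sigma_i$. Optimizing over $s$ gives $\sigma_i^2|\Pi_i-\hat\Pi_i|^3\le Cd_i^2$.

Insert (11) into (23). Choosing first $\nu$ and then $\varepsilon_0$ proves the first assertion. For bounded weights, the constant $c$ in (11) does not depend on $\nu$. Taking $\log(1/\nu)$ to be a small multiple of $\sqrt{\log(1/\varepsilon)}$ proves the rate. ∎

### 5.2. Proof of theorem 2

**Lemma 3.** *Let $A$ be as in theorem 2, and let $L\le L'\le n$. For $n\ge C$, with probability at least $1-e^{-2n}$,*

$$\Delta+\|V^\circ\|_*^2\le CL'^p\log n$$

*for all block diagonal $0\preceq B,S\preceq L'I$. Here $\mathcal C_a$ and $K$ are those of lemma 2.*

*Proof.* Parametrize an admissible $D$ by the matrices $D'$ of lemma 2 and a perturbation of norm at most $1/(2K^2)$. Together with $B$ and $S$, there are at most $4kn$ real parameters.

Let $Y$ be either $(I-TD)^{-1}T$ or $V$. It is built from sums, products, block projections and inverses, all with norms polynomial in $L'$. By the resolvent identity, it is $CL'^p$-Lipschitz in Frobenius norm, as a function of the parameters and of $(O_1,O_2)$.

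Condition on the two determinants. Every $1$-Lipschitz function of $(O_1,O_2)$ then exceeds its mean by $s$ with probability at most $\exp(-(\min(M,N)-2)s^2/24)$ [23, theorem 5.17].

The conditional law of $A$ depends only on the product of the determinants, as one sees by flipping a pair of singular vectors of $A_0$. For $a\ne b$, flip the signs of group $a$. If its size is odd, also flip one sample outside $a\cup b$. This preserves the law of $A$ and changes the sign of $Y_{ab}$. Thus $\mathbb EY^\circ=0$ for fixed parameters.

The entries of $Y^\circ$ are therefore sub-Gaussian at scale $CL'^p/\sqrt n$. Evaluate $\|Y^\circ\|_*$ for each realization of $A$. Its mean is at most $CL'^p\sqrt{\log n}$, and it is itself Lipschitz. For any constant $C_1$, it exceeds a suitable multiple of this bound with probability at most $e^{-C_1n\log n}$.

A Frobenius net of the parameters with mesh one has at most $e^{Cn\log n}$ points. A union bound completes the proof. ∎

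Apply the lemma twice, with $L'=C$ and with $L'=C\log n$. The first application gives $\varepsilon\le C(\log n)/n$, since $D=0$ is admissible. Insert the second into (23), with $\mathcal E=\Delta+\|V^\circ\|_*^2$ and $\nu$ a sufficiently small negative power of $n$. This proves (a).

In (b), the maps $\phi_a=\psi_a(m_a+\cdot,\cdot)-h_a$ satisfy (H1) and (H2) with $\Lambda=C$. The vector $u_a=B_a\xi_a+(I-B_a\tau_a)\psi_a$ has bounded first and second derivatives in $(\xi_a,g_a)$. Hence (9) and the first application of the lemma give the upper bound.

By (5), $\mathrm{Cov}(\hat u_a)\succeq I/C$. By (10), $\sum_i\mathrm{Var}(x_i)\ge N/C$ for large $n$. This is the claim about refits. ∎

## 6. Application to logistic regression

In this section $k=1$, the loss is logistic, and the weights are Poisson with mean one. The penalties are uniform on $\{\gamma_0,2\gamma_0\}$ with $\gamma_0>0$. Let $\Pi_i^0$ be the selection probabilities at $\lambda=0$, for any measurable choice of minimizer.

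**Theorem 3.**

*(a) Suppose that assumption A holds and all columns of $A$ have norm at least $1/L$. Then $n^{-1}\sum_i|\Pi_i-\hat\Pi_i|\to0$ as $\varepsilon\to0$, uniformly over dimensions, datasets and fixed points.*

*(b) Fix $\lambda\in(0,1)$ and $L_0,\eta>0$. Consider datasets and fixed points with ridge $\lambda$ such that $n\to\infty$ and $\varepsilon\to0$. Suppose that*

- *$\|A\|,\gamma_0\le L_0$, $\sum_i\mathbb E\hat x_i^2\le L_0n$ and $\min_i\sigma_i\ge1/L_0$;*
- *every submatrix $A'$ with at least $(1-1/e)M-\eta n$ rows and at most $\sum_i\hat\Pi_i+\eta n$ columns satisfies $\|A'v\|\ge\|v\|/L_0$ for all $v$.*

*Then, with $C$ depending only on $L_0$ and $\eta$,*

$$\limsup_{n\to\infty}\frac1n\sum_i|\Pi_i^0-\hat\Pi_i|\le C\lambda^{1/6}.$$

For independent $\mathcal N(0,1/n)$ entries, the submatrix condition holds with high probability for large $L_0$, provided $\sum_i\hat\Pi_i\le(1-1/e)M-3\eta n$. Indeed, consider all submatrices with at least $\eta n$ more rows than columns. On the event $\|A\|\le3$, a net argument and a union bound show that one of them has a singular value below $s$ with probability at most $C^ns^{\eta n}$.

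*Proof of (a).* Fix $\delta>0$. By proposition 1, all but $\delta n$ samples have $\mathbb E\hat w_\mu^2\le C/\delta$. At a fixed cavity field, changing $c_\mu$ from $0$ to $1$ changes $\psi_\mu$ by at least $|\ell'_\mu(\hat w_\mu)|$, evaluated at $c_\mu=1$. These samples therefore have $S_\mu\ge s(\delta)>0$.

Let $B_x,B_z$ be the feature and sample parts of $B$, and let $A_{\cdot i}$ be column $i$ of $A$. The sample part of column $i$ of $T$ is $(I+AB_xA^\top B_z)^{-1}A_{\cdot i}$. Its squared norm is at least $1/C$. Since $\|T\|\le C$, the exceptional samples carry half of this squared norm for at most $C\delta n$ features.

All other features have $\sigma_i^2\ge\sum_\mu T_{i\mu}^2S_\mu\ge s(\delta)/C$. Theorem 1 now gives the claim. ∎

*Proof of (b).* Constants here do not depend on $\lambda$, which we may take small. Since $B_z\preceq I/4$, we have $\tilde\tau_i\le A_{\cdot i}^\top B_zA_{\cdot i}\le C$. By (6),

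$$\mathbb P(\gamma_i-s\le|\hat w_i|\le\gamma_i+\lambda s)\le Cs.\tag{24}$$

By theorem 1, the same bound holds for the true $w_i$ on average over $i$, up to $o(1)$.

The remark after (23), together with (12), shows that $\|x\|/\sqrt n$ and empirical averages of Lipschitz functions of $(w_i,\gamma_i)$ concentrate. Put $\mathcal I=\{i:|w_i|>\gamma_i-\sqrt\lambda\}$. With probability tending to one,

$$\|x\|^2\le2L_0n,\qquad|\mathcal I|\le\sum_i\hat\Pi_i+\eta n/2,\qquad\sum_\mu c_\mu^4\le Cn,$$

and at least $(1-1/e)M-\eta n/2$ weights are positive.

Let $x^0$ be the LASSO solution. Let $v$ be $x^0-x$, scaled down if necessary to have norm at most $\sqrt n$. By convexity, the LASSO objective at $x+v$ is at most its value at $x$. The optimality conditions (2) then give

$$\mathcal B+\sqrt\lambda\,\|v_{\mathcal I^c}\|_1\le\lambda\langle x,v\rangle\le C\lambda n,$$

where $\mathcal B\ge0$ is the Bregman remainder of the weighted loss between $x$ and $x+v$.

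Enlarge $\mathcal I$ to $\mathcal I'$ by adding the $\lfloor\eta n/2\rfloor$ largest remaining coordinates of $v$, or all of them if there are fewer. Then

$$\|v_{\mathcal I'^c}\|^2\le C\|v_{\mathcal I^c}\|_1^2/n\le C\lambda n.$$

All but $\eta n/2$ rows have $|(Ax)_\mu|+|(Av)_\mu|\le C$. On those with $c_\mu\ge1$, the curvature is at least $1/C$, so $\sum(Av)_\mu^2\le C\mathcal B$ over these rows. The submatrix condition now gives $\|v\|^2\le C\lambda n<n$. Hence $v=x^0-x$.

Let $w^0_i$ be the feature fields of the LASSO solution. By Cauchy–Schwarz,

$$\sum_i(w_i^0-w_i)^2\le C\sum_\mu c_\mu^2\min\{1,(Av)_\mu^2\}\le C\sqrt\lambda\,n.$$

If the two supports differ at $i$, then either $w_i$ lies in the window of (24), or $|v_i|>s$, or $|w_i^0-w_i|>s$. The expected number of such features is at most $(Cs+C\sqrt\lambda/s^2+o(1))n$. Take $s=\lambda^{1/6}$. ∎

## 7. Summary and conclusion

We proved that rVAMP describes the resampling law of the elastic net on any dataset satisfying assumption A, provided that the computable quantity $\varepsilon$ is small. Strong correlations within bounded groups can be absorbed into regular grouped fixed points. For rotation-invariant features, the error is polynomially small uniformly over the responses. In smooth, non-degenerate models on such features, the predicted bagged estimator is as accurate as order $N/\log N$ refits.

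The results have several limits. They concern fixed points, and we have not shown that the iteration converges to one. They control sums over coordinates, so a few features may be predicted badly. The constants are too large to serve as numerical tolerances. Assumption A excludes the squared loss, an unpenalized intercept and diverging singular values. The pure LASSO is reached only through a small ridge and the extra conditions of theorem 3(b).

A natural next question is whether the $O(\log N)$ total error of theorem 2(b) persists for nonsmooth penalties and discrete weights.
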